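# A Sharp Deviation Exponent for Spectral Circle Detection, and Lower Bounds for Bounded-Round Co-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Yang, Li, Luo and Huan bounded how far detected social circles deviate when an ego network is incompletely observed, and proposed selective co-training across views as a remedy. We determine the worst-case order of this deviation for spectral clustering. Suppose the complete graph has $k$ circles of comparable size, comparable degrees, nearly piecewise constant leading eigenvectors, and eigenvalues $\lambda_k\ge\lambda$ and $\lambda_{k+1}\le\rho$, where $0<\rho<\lambda<1$ are fixed. If each node loses at most a fraction $\varepsilon$ of its edge weight, the worst-case deviation as $\varepsilon\to0$ is $\Theta(\varepsilon^p)$, where

$$p=\frac{2\operatorname{arccosh}(1/\rho)}{\operatorname{arccosh}(1/\rho)-\operatorname{arccosh}(\lambda/\rho)}>2 .$$

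We also prove that no fixed number of rounds of standard or selective co-training improves this order. The lower bounds hold even if all views observe the same unweighted regular graph and each edge is missing from at most one view.

## 1 Introduction

The friends of a social network user, called alters, fall into circles such as family and colleagues. Detecting these circles helps the user decide who may see a post. A crawler records only some of the ties between alters, so it matters how much the missing ties can change the result.

Lan et al. [11] studied this question for spectral clustering. Assuming piecewise constant leading eigenvectors, they stated a deviation bound that is at least of order $\varepsilon$ once an alter loses a fraction $\varepsilon$ of its ties. They did not claim that it is tight. They also argued that different views can fill one another's gaps, and designed a selective version of co-trained spectral clustering [10] for this purpose.

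Two questions follow. What is the true order of the deviation, and does co-training reduce it? The Davis–Kahan theorem, with a standard analysis of K-means, gives $O(\varepsilon^2)$ [6, 7, 12]. This is the best bound we know of that is uniform in the size of the graph.

We make three contributions, under the balance, eigenvalue and eigenvector assumptions of Section 2. First, we prove an $O(\varepsilon^p)$ bound with $p>2$. Second, we prove a matching lower bound for all methods that refine the leading eigenvectors through a bounded number of local steps. These include bounded-round standard co-training. Third, we prove the same lower bound for any fixed number of rounds of the selective algorithm of [11]. That algorithm is not local and needs a different argument.

Section 2 gives the setting, and Section 3 gives the results and their implications. Sections 4 and 5 contain the proofs. Related work, discussions and the conclusion follow in Sections 6 to 8.

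## 2 Notations and Problem Settings

A graph on $n$ alters is a symmetric nonnegative matrix $K$ with positive row sums $D_i$. Put $D=\operatorname{diag}(D_i)$, $W=D^{-1}K$ and $\pi_i=D_i/\sum_jD_j$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ are weighted by $\pi$. The norm $\|\cdot\|$ is Euclidean.

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $W$ are those of $D^{-1/2}KD^{-1/2}$. The columns of $F\in\mathbb R^{n\times k}$ form a $\pi$-orthonormal basis of the span of the $k$ leading eigenvectors of $W$. Row $F_i$ is the embedding of alter $i$. The corresponding matrix in [11] is $U=\operatorname{diag}(\sqrt{\pi_i})F$.

For a partition $\mathcal V=(V_1,\dots,V_k)$, let $\Pi_{\mathcal V}=\sum_a\mathbf 1_{V_a}\mathbf 1_{V_a}^T/|V_a|$. As in [2, 11], the deviation between two $k$-partitions is

$$d(\mathcal V,\tilde{\mathcal V})=\tfrac12\|\Pi_{\mathcal V}-\Pi_{\tilde{\mathcal V}}\|_F^2=k-\sum_{a,b}\frac{|V_a\cap\tilde V_b|^2}{|V_a||\tilde V_b|}.\tag{1}$$

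Fix $k\ge2$, a number of views $T\ge1$, and constants $0<\rho<\lambda<1$, $0<\beta\le1/k$ and $\kappa\ge1$. A graph is *admissible* for $\mathcal V$ if:

- **(A1)** $\lambda_k\ge\lambda$ and $\lambda_{k+1}\le\rho$.
- **(A2)** $|V_a|\ge\beta n$ for all $a$, and $\max_iD_i\le\kappa\min_iD_i$.
- **(A3)** For some choice of $F$, we have $\|F_i-z_a\|\le\sqrt\beta/40$ for all $a$ and $i\in V_a$, where $z_a=e_a/\sqrt{\pi(V_a)}$.

The free-approximation assumption of [11] gives (A3) with error zero. We do not impose it on the observed graph.

An *$\varepsilon$-instance* consists of graphs $K^{(1)},\dots,K^{(T)}$, all admissible for one partition $\mathcal V$, and symmetric observations $\tilde K^{(t)}$ with

$$\tilde K^{(t)}_{ij}\in\{0,K^{(t)}_{ij}\},\qquad \tilde D^{(t)}_i\ge(1-\varepsilon)D^{(t)}_i .$$

A tilde marks a quantity computed from the observations. The instance is *complementary* if:

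- all $K^{(t)}$ are the same simple regular graph;
- its circles have equal size and (A3) holds with error zero;
- every edge is hidden in at most one view.

Finally, put

$$\theta=\operatorname{arccosh}(1/\rho),\qquad\omega=\operatorname{arccosh}(\lambda/\rho),\qquad p=p(\lambda,\rho)=\frac{2\theta}{\theta-\omega}.$$

Positive constants $c,C$ and implied constants may depend on the fixed parameters, but never on $n$ or $\varepsilon$.

## 3 Clustering on an Incomplete Multi-View Ego-Net

### 3.1 Three Clustering Methods: A Revisit

Throughout, K-means returns a global minimizer and keeps equal rows together.

**Spectral clustering (sc)** applies K-means to the rows of $[\tilde F^{(1)},\dots,\tilde F^{(T)}]$. Our upper bound uses this normalization. Our lower bounds hold with either $F$ or $U$.

**Co-trained spectral clustering (csc)** [10], for $T\ge2$, updates each view once per round. The new matrix of view $t$ is the symmetric part of $\sum_{t'\ne t}U^{(t')}U^{(t')T}K'$, where $K'$ is the observed or the current matrix of view $t$. A constant may be added to all entries. Then $U^{(t)}$ is recomputed. Eigenvectors with eigenvalue zero are not determined by these low-rank matrices, and we discard them if they occur.

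**Selective co-trained spectral clustering (scsc)** [11] first clusters each view separately. Let $C^{(t)}_{ij}=1$ if view $t$ currently puts $i$ and $j$ together, and $C^{(t)}_{ij}=-1$ otherwise. In each round, for $t=1,\dots,T$, it multiplies entry $(i,j)$ of view $t$ by $\exp(\sum_{t'=1}^TC^{(t')}_{ij})$ and clusters that view again. A view flagged as sparse is left out of the sum wherever its own entry is zero.

Both co-training methods end with K-means on the concatenated embeddings of some chosen views.

We treat csc as part of a larger class. The depth-0 *color* of an alter lists its observed degrees and its rows in all $\tilde F^{(t)}$. Its depth-$(r+1)$ color lists its depth-$r$ color and, for each view, the multiset of pairs (edge weight, depth-$r$ color) over its observed neighbors. A partition is *$R$-local* if it never separates alters of equal depth-$R$ color. The rule that labels the colors may depend on all the data.

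### 3.2 Deviation Bounds and their Implications

**Theorem 1.** *For all sufficiently small $\varepsilon$ and every $\varepsilon$-instance, the output of sc satisfies $d(\mathcal V,\tilde{\mathcal V})\le C\varepsilon^p$.*

**Theorem 2.** *There are $c,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $R\ge0$, there is a complementary $\varepsilon$-instance on which every $R$-local partition satisfies*

$$d(\mathcal V,\tilde{\mathcal V})\ge c^{R+1}\varepsilon^p .$$

*The output of sc is $0$-local, and the output of $R$ rounds of csc is $RT$-local.*

**Theorem 3.** *For every $R$ there are $c_R,\varepsilon_R>0$ with the following property. For all $0<\varepsilon\le\varepsilon_R$, there is a complementary $\varepsilon$-instance on which scsc with at most $R$ rounds satisfies $d(\mathcal V,\tilde{\mathcal V})\ge c_R\varepsilon^p$. This holds for all sparsity flags and every choice of final views.*

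These bounds have three implications.

First, the worst-case deviation of sc is $\Theta(\varepsilon^p)$, with no logarithmic factor. Both the linear and the quadratic bound are loose for every $0<\rho<\lambda<1$.

Second, the eigengap does not determine the rate. The pair $(\lambda,\rho)=(0.6,0.3)$ has gap $0.3$ and $p\approx6.7$. The pair $(0.99,0.9)$ has gap $0.09$ and $p\approx39.6$.

Third, the views can complement one another perfectly without improving the order achieved by co-training. On a complementary instance, the union of any two views is the complete graph, and clustering that union gives deviation zero. Yet a fixed number of rounds of csc or scsc leaves a deviation of order at least $\varepsilon^p$. For csc, any fixed gain in the exponent needs $\Omega(\log(1/\varepsilon))$ rounds.

## 4 Proof of Theorem 1

**Proof Sketch.** After a shift of order $\varepsilon$, the absolute error of an observed eigenvector is a positive subsolution of an eigenvalue equation. We show that such subsolutions have tails of exponent $p$. K-means mislabels only alters whose error is of constant size.

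### 4.1 A Tail Inequality

**Lemma 1.** *Let $W$ be stochastic and reversible with respect to $\pi$. Suppose that $\langle g,Wg\rangle\le\rho\|g\|_2^2+M\|g\|_1^2$ for all $g\ge0$. If $\psi>0$ and $W\psi\ge\lambda\psi$ entrywise, then*

$$\pi\{\psi\ge\tau\}\le C(\|\psi\|_1/\tau)^p\qquad\text{for all }\tau>0 .$$

*The constant depends only on $(\lambda,\rho,M)$ and is locally bounded in these parameters.*

*Proof.* **Step 1: a scalar inequality.** Put

$$s=\frac\omega\theta=1-\frac2p,\qquad\alpha_1=\frac{s\sinh\omega}{\sinh\theta},\qquad\alpha_0=\cosh\omega-\alpha_1\cosh\theta .$$

Then $0<\alpha_1<1$ and $\alpha_0\rho+\alpha_1=\lambda$. For $x\ge0$,

$$\cosh sx\le\alpha_0+\alpha_1\cosh x,\tag{2}$$

with equality only at $x=\theta$. Indeed, the right side minus the left side vanishes at $\theta$ and has derivative $\sinh x\,(\alpha_1-s\sinh sx/\sinh x)$. The bracket is strictly increasing and also vanishes at $\theta$. Taking $x=0$ shows that $\alpha_0>0$.

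The function $[\alpha_0+\alpha_1\cosh x-\cosh(s(x-\log2)_+)]/\cosh x$ is therefore positive on $[0,\infty)$. It is continuous and tends to $\alpha_1$. Hence there is $c>0$, locally uniform in the parameters, such that

$$\cosh\big(s(x-\log2)_+\big)\le\alpha_0+(\alpha_1-c)\cosh x .\tag{3}$$

**Step 2: a truncated test function.** Fix $\tau$, and put $\phi=\min(\psi,\tau)^{p/2-1}$ and $g=\psi\phi$. Let $x_{ij}=|\log(g_i/g_j)|$ and $y_{ij}=|\log(\phi_i/\phi_j)|$. By reversibility,

$$\lambda\|g\|_2^2\le\langle\psi\phi^2,W\psi\rangle=\sum_{i,j}\pi_iW_{ij}\,g_ig_j\cosh y_{ij}.\tag{4}$$

Suppose $\psi_i\ge\psi_j$. Put $\xi=\log(\psi_i/\psi_j)$ and $\xi'=\log(\min(\psi_i,\tau)/\min(\psi_j,\tau))\le\xi$. Then $y_{ij}=(p/2-1)\xi'$ and $x_{ij}=\xi+y_{ij}$, so

$$y_{ij}=s\,x_{ij}-s(\xi-\xi')\le s\,x_{ij}.$$

If also $\psi_i\ge2\tau$, then either $y_{ij}=0$ or $\xi-\xi'\ge\log2$. In both cases $y_{ij}\le s(x_{ij}-\log2)_+$.

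In (4), use (3) for the pairs with $\max(\psi_i,\psi_j)\ge2\tau$ and (2) for the others. Since $g_ig_j\cosh x_{ij}=(g_i^2+g_j^2)/2$, we get

$$\lambda\|g\|_2^2\le\alpha_0\big(\rho\|g\|_2^2+M\|g\|_1^2\big)+\alpha_1\|g\|_2^2-c\sum_{\psi_i\ge2\tau}\pi_ig_i^2 .$$

The terms in $\|g\|_2^2$ cancel. We have $g_i^2\ge\tau^p$ in the last sum, and $g\le\psi^{p/2}$ everywhere. So the finite number $\Gamma=\sup_\tau\tau^p\pi\{\psi\ge\tau\}$ satisfies

$$\sqrt\Gamma\le C_0\|\psi^{p/2}\|_1 .$$

**Step 3: absorption.** For every $\Lambda>0$, integrating the tail above $\Lambda$ gives

$$\|\psi^{p/2}\|_1\le\Lambda^{p/2-1}\|\psi\|_1+\Gamma\Lambda^{-p/2}.$$

Choose $\Lambda^{p/2}=2C_0\sqrt\Gamma$. The last two displays give $\Lambda\le4C_0^2\|\psi\|_1$, and so $\Gamma\le C\|\psi\|_1^p$. ∎

### 4.2 Perturbation of the Embedding

**Lemma 2.** *Let $K$ satisfy (A1) and $\max_i\|F_i\|^2\le M$. Let $\tilde K$ be symmetric, with $0\le\tilde K\le K$ entrywise and $\tilde D_i\ge(1-\varepsilon)D_i$. For sufficiently small $\varepsilon$, there is an orthogonal matrix $O$ such that $E=\tilde FO-F$ satisfies*

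$$\sum_i\pi_i\|E_i\|^2\le C\varepsilon^2,\qquad\pi\{i:\|E_i\|\ge\eta\}\le C(\varepsilon/\eta)^p\quad(0<\eta\le1).$$

*The constants depend only on $k,\lambda,\rho,M$, locally uniformly.*

*Proof.* **Step 1: basic estimates.** Let $P$ be the $\pi$-orthogonal projection onto the columns of $F$. The bound on the rows of $F$ gives $\|Pg\|_\infty\le\sqrt M\|g\|_2$ and $\|Pg\|_2\le\sqrt M\|g\|_1$. Hence $\langle g,Wg\rangle\le\rho\|g\|_2^2+M\|g\|_1^2$.

For $g\ge0$ we have $g^T\tilde Kg\le g^TKg$. So for $\varepsilon\le1/2$, the pair $(\tilde W,\tilde\pi)$ satisfies the hypothesis of Lemma 1 with $\rho_\varepsilon=\rho/(1-\varepsilon)$ and $8M$.

Since $\tilde D-\tilde K\preceq D-K$, the Courant–Fischer theorem gives $\tilde\lambda_k\ge\lambda_\varepsilon:=(\lambda-\varepsilon)/(1-\varepsilon)$. Also,

$$\tilde W-W=(I-D^{-1}\tilde D)\tilde W-D^{-1}(K-\tilde K)$$

has operator norm $O(\varepsilon)$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

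**Step 2: one eigenvector.** Take the columns of $\tilde F$ to be eigenvectors. Let $f$ be one of them, with eigenvalue $z\ge\lambda_\varepsilon$, and put $h=f-Pf$. From $(z-W)h=(I-P)(\tilde W-W)f$ we get $\|h\|_2=O(\varepsilon)$. Moreover,

$$(\tilde W-z)h=P(\tilde W-W)f+(W-\tilde W)Pf ,$$

and every entry of the right side has modulus at most $C_1\varepsilon$. Therefore

$$\psi=|h|+\frac{C_1\varepsilon}{1-\lambda_\varepsilon}$$

satisfies $\tilde W\psi\ge\lambda_\varepsilon\psi$ and $\|\psi\|_1=O(\varepsilon)$.

Apply Lemma 1, whose exponent here is $p(\lambda_\varepsilon,\rho_\varepsilon)=p-O(\varepsilon)$. The factor $\varepsilon^{-O(\varepsilon)}$ is bounded, and $\pi\le2\tilde\pi$. We obtain $\pi\{|h|\ge\eta\}\le C(\varepsilon/\eta)^p$ for $0<\eta\le1$.

**Step 3: alignment.** Write $\tilde F=FY+H$, where the columns of $H$ are the vectors $h$. Since $\tilde\pi_i/\pi_i=1+O(\varepsilon)$, we have $Y^TY=I+O(\varepsilon)$. So $YO=I+O(\varepsilon)$ for some orthogonal matrix $O$, and $\|E_i\|\le\|H_i\|+O(\varepsilon)$. Both claims follow, the second being trivial when $\eta=O(\varepsilon)$. ∎

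### 4.3 Rounding

The next lemma is standard (compare [12]).

**Lemma 3.** *Suppose $|V_a|\ge\beta n$ for all $a$, and let $z_1,\dots,z_k$ have mutual distances at least $1$. Let the points $y_i$ satisfy*

$$\vartheta^2:=\frac1n\sum_a\sum_{i\in V_a}\|y_i-z_a\|^2\le\frac\beta{400}.$$

*Then the K-means centers can be numbered so that center $a$ is within $2\vartheta/\sqrt\beta$ of $z_a$. Every $i\in V_a$ with $\|y_i-z_a\|<2/5$ receives label $a$.*

*Proof.* The optimal cost is at most $n\vartheta^2$. By Minkowski's inequality over $i\in V_a$, the distance from $z_a$ to the nearest center is at most $2\vartheta\sqrt{n/|V_a|}\le1/10$. These $k$ nearest centers are distinct. Each point is assigned to a nearest center, which gives the second claim. ∎

To prove Theorem 1, apply Lemma 2 in every view with $M=(\sqrt{\kappa/\beta}+1)^2$. Concatenate the rotated embeddings and scale them by $T^{-1/2}$. This does not affect K-means. Concatenate and scale the points $z_a$ in the same way.

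Since $1/n\le\kappa\pi_i$, we have $\vartheta\le\sqrt\beta/40+O(\varepsilon)$. By Lemma 3 and (A3), a mislabeled alter has $\|E_i\|\ge1/3$ in some view. So the number of mislabeled alters is $r=O(\varepsilon^pn)$. Once $r\le\beta n/2$, formula (1) gives

$$d(\mathcal V,\tilde{\mathcal V})\le\sum_a\left(\frac{|V_a\setminus\tilde V_a|}{|V_a|}+\frac{|\tilde V_a\setminus V_a|}{|\tilde V_a|}\right)\le\frac{3r}{\beta n}=O(\varepsilon^p).\qquad∎$$

## 5 Proofs of Theorems 2 and 3

**Proof Sketch.** We build a chain of shrinking groups, called the spine. It amplifies an error of order $\varepsilon$ to constant size at a group of mass about $\varepsilon^p$. There we attach a short tail, which preserves the error during refinement.

All estimates below are locally uniform in $(\lambda,\rho)$. Raising $\lambda$ and lowering $\rho$ by at most $\varepsilon$ only strengthens (A1), and changes $\varepsilon^p$ by a bounded factor. We may also lower $\varepsilon$ slightly. So we assume that $\varepsilon$, $\lambda$ and

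$$u=\rho e^{-\theta}/2,\qquad w=\rho e^{\theta}/2=1-u$$

are rational.

### 5.1 A Weighted Example

We call the nodes of this example *states*. Each will later become a group of alters.

A *pair* consists of one state from circle 1 and one from circle 2. A *link* of weight $y$ between two pairs puts weight $y(1+\lambda)/2$ between their states of the same circle, and $y(1-\lambda)/2$ between their states of different circles. A pair may be linked to itself. A link adds $y$ to the degree of each of its states.

**Step 1: the complete graph.** The *spine* consists of the pairs $S_x=\{(1,x),(2,x)\}$ for $0\le x\le m$. Put $\nu_x=(u/w)^x=e^{-2\theta x}$. Link $S_x$ to $S_{x+1}$ with weight $u\nu_x$. Link $S_0$ to itself with weight $w$, and $S_m$ to itself with weight $u\nu_m$.

Within the spine, the states of $S_x$ have degree $\nu_x$. The level $x$ of the random walk follows a chain $B$, which steps up with probability $u$ and down with probability $w$. Steps past either end are replaced by staying in place.

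Choose $x_0\in\{0,m\}$ and put $Z_0=\{(1,x_0),(2,m)\}$. The *tail* consists of new pairs $Z_1,\dots,Z_J$. Link $Z_{j-1}$ to $Z_j$ with weight $\delta^j\nu_m$, where $\delta$ is a small rational constant. Call the resulting graph $K$. The constants in this subsection do not depend on $J$.

Let $v$ equal $1$ on circle 1 and $-1$ on circle 2. Since $K$ is a sum of links, $Wv=\lambda v$, and the two circles have equal volume.

To bound the other eigenvalues, let $\varphi=e^{\theta x}$ on $S_x$, and $\varphi=e^{\theta m}\delta^{-j/2}$ on $Z_j$ for $j\ge1$. Then

$$\frac{W\varphi}{\varphi}\le\begin{cases}\rho&\text{on }S_1,\dots,S_{m-1},\\ \rho(1+e^{-\theta})/2+O(\sqrt\delta)&\text{on }S_m,\\ O(\sqrt\delta)&\text{on the tail.}\end{cases}\tag{5}$$

For small $\delta$, every $y$ that vanishes on $S_0$ therefore satisfies

$$y^TKy\le\sum_{i,j}K_{ij}y_i^2\varphi_j/\varphi_i\le\rho\,y^TDy .$$

These vectors have codimension two, so $\lambda_3\le\rho$. The same bound holds for the spine alone.

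We will use the following *residual bound*, where $\|y\|_D^2=y^TDy$. The component of $y$ along the eigenvectors with eigenvalue at distance at least $c$ from $z$ has $D$-norm at most $c^{-1}\|(zD-K)y\|_{D^{-1}}$.

**Step 2: amplification.** Let $g$ be the unique solution of

$$(\lambda D-K)g=-\mathbf 1_{S_0},\qquad v^TDg=0 .$$

It exists because $v^T\mathbf 1_{S_0}=0$, and it is rational. By the residual bound, $g=O(1)$ on $S_0$.

For the spine alone, the solution takes a common value $H(x)$ on $S_x$, where $(\lambda-B)H=-e_0$. Again $H(0)=O(1)$. The increments $G(x)=H(x+1)-H(x)$, for $0\le x<m$, satisfy

$$\lambda G(x)-uG(x+1)-wG(x-1)=\mathbf 1\{x=0\},\qquad G(-1)=G(m)=0 .$$

This system has a unique solution, since $\lambda>\rho=2\sqrt{uw}$. Substitution shows that it is

$$G(x)=\frac{2e^{\theta x}\sinh((m-x)\omega)}{\rho\sinh((m+1)\omega)}.$$

Thus $H$ is increasing. The equation at level $m$ gives

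$$H(m)=\frac{wG(m-1)}{1-\lambda}=\frac{e^{\theta m}\sinh\omega}{(1-\lambda)\sinh((m+1)\omega)}\ge c\,e^{(\theta-\omega)m}.$$

Let $m$ be the least integer with $e^{(\theta-\omega)m}\ge C_2/\varepsilon$, for a large constant $C_2$. By the definition of $p$,

$$\nu_m\ge c\,\varepsilon^p .\tag{6}$$

Now extend the spine solution by zero on the tail, and call it $g^\circ$. The vector $(\lambda D-K)(g-g^\circ)$ is supported on $Z_0\cup Z_1$. Its entries are $O(\delta\nu_mH(m))$, and the degrees there are at least $\delta\nu_m$. Also $v^TDg^\circ=O(\delta\nu_mH(m))$. The residual bound gives $\|g-g^\circ\|_D=O(\sqrt{\delta\nu_m}\,H(m))$. Every spine state has degree at least $\nu_m$, so

$$g=H(x)+O(\sqrt\delta\,H(m))\quad\text{on }S_x .$$

**Step 3: the observation.** Choose an amplitude $A\in\{1/2,2\}$, and put

$$\tau=\frac{A}{g(2,m)-g(1,0)},\qquad f=v+\tau g .$$

Then $\tau=O(\varepsilon/C_2)$, and

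$$f=v+A\,H(x)/H(m)+O(\sqrt\delta+\varepsilon)\quad\text{on }S_x .\tag{7}$$

Let $X$ be diagonal, with $X_{ii}=-\tau/((1-\lambda)f_i)$ for $i\in S_0$ and zeros elsewhere. On $S_0$ we have $|f_i|\ge1/2$ and $K_{ii}\ge1/4$. So $|X|\le(\varepsilon/2)K$ entrywise if $C_2$ is large. Put

$$\tilde K=(1-\varepsilon/2)(K+X),\qquad\text{so that}\qquad(1-\varepsilon)K\le\tilde K\le K .$$

By the choice of $X$,

$$\big(\lambda(D+X)-(K+X)\big)f=-\tau\mathbf 1_{S_0}-(1-\lambda)Xf=0 .$$

Thus $\tilde Wf=\lambda f$. Since $\tilde W\le W/(1-\varepsilon)$ entrywise, (5) gives $\tilde\lambda_3\le\rho/(1-\varepsilon)<\lambda$. The two leading observed eigenvectors are therefore exactly $\mathbf 1$ and $f$.

If $k>2$, add $k-2$ isolated states. Each is its own circle and has a loop whose weight is the volume of circle 1. Their indicator vectors complete both leading eigenspaces.

### 5.2 From Weights to Complementary Views

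Choose positive integers $n_i$ proportional to $D_i$. Choose integers $N_{ij}$ and $\tilde N_{ij}$ proportional to $K_{ij}/(D_iD_j)$ and $\tilde K_{ij}/(D_iD_j)$, with one common factor. Let $\ell$ be a prime larger than $2\max N_{ij}$ and $\rho^{-2}$.

Replace state $i$ by the group of alters $\{i\}\times[n_i]\times(\mathbb F_\ell^2\setminus\{0\})$. Join $(i,\alpha,x)$ to $(j,\alpha',y)$ if $\det(x,y)=\pm b$ for some $b\in[N_{ij}]$. Call $b$ the *type* of this edge.

The graph is simple. An alter of group $i$ has $2\ell n_j$ neighbors of each such type in group $j$. Since $\sum_jn_jN_{ij}$ does not depend on $i$, the graph is regular. Its circles have equal size.

Between groups $i$ and $j$, each view hides $N_{ij}-\tilde N_{ij}\le\varepsilon N_{ij}$ of the types. For $T\varepsilon\le1$, we choose disjoint sets of types for the $T$ views.

**Lemma 4.** *Give the edges nonnegative weights that depend only on their type and their two groups, with all degrees positive. On vectors that are constant on groups, the random walk acts as the walk of the quotient graph, whose entries are the total weights between groups. All its other eigenvalues have modulus at most $\ell^{-1/2}$.*

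*Proof.* The first claim follows from the neighbor count above. For $b\ne0$, let $Y_b(x,y)=\mathbf 1\{\det(x,y)=b\}$. Counting solutions of two linear equations gives

$$Y_bY_b^T=\ell I+\mathbf 1\mathbf 1^T-\Xi ,$$

where $\Xi(x,x')=1$ if $x,x'$ are proportional and $0$ otherwise. Since $\Xi\succeq0$, the matrix $Y_b+Y_b^T$ has norm at most $2\sqrt\ell$ on $\mathbf 1^\perp$.

Let $y=(y_i)$ have sum zero on every group. The block of type $b$ between groups $i$ and $j$ contributes to the quadratic form, in absolute value, at most its weight times

$$2\sqrt{\ell n_in_j}\,\|y_i\|\|y_j\|\le\sqrt\ell\,\big(n_j\|y_i\|^2+n_i\|y_j\|^2\big).$$

Summing over $i,j,b$ gives $\ell^{-1/2}$ times the degree-weighted squared norm of $y$. ∎

The quotient of the complete graph is proportional to $K$, and the quotient of each view is proportional to $\tilde K$. So we have a complementary $\varepsilon$-instance with the leading eigenvectors found in Section 5.1. By (6), each group of $Z_J$ forms a fraction $\mu$ of its circle, where

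$$c\,\delta^J\varepsilon^p\le\mu\le1/2 .\tag{8}$$

### 5.3 Proof of Theorem 2

Take $x_0=0$, $A=2$ and $J=R+1$.

**Step 1: indistinguishable alters.** The choice of $\tau$ makes $f$ equal on the two states of $Z_0$. Let $\Delta_j$ be the difference between its two values on $Z_j$. The eigenvalue equation on the tail reads

$$(1+\delta)\Delta_j=\Delta_{j-1}+\delta\Delta_{j+1}\quad(1\le j<J),\qquad\Delta_J=\Delta_{J-1}.$$

Hence all $\Delta_j$ equal $\Delta_0=0$. All tail alters have the same observed degree. So for each $j\ge1$, the alters of $Z_j$ share a depth-0 color.

In each view, the alters of $Z_j$ also have the same number of neighbors in $Z_{j-1}$, the same number in $Z_{j+1}$ (if $j<J$), and no other neighbors. By induction they share a depth-$r$ color whenever $j\ge r+1$. An $R$-local partition $\tilde{\mathcal V}$ therefore keeps all of $Z_J$ together.

**Step 2: the deviation.** Let $\mathcal V'$ be $\mathcal V$ with the two groups of $Z_J$ exchanged. A permutation that exchanges these groups fixes $\tilde{\mathcal V}$, so $d(\mathcal V,\tilde{\mathcal V})=d(\mathcal V',\tilde{\mathcal V})$. By (1), $d(\mathcal V,\mathcal V')=4\mu(1-\mu)$. Since $\sqrt d$ is a metric,

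$$d(\mathcal V,\tilde{\mathcal V})\ge\mu(1-\mu).$$

The bound follows from (8), because $\delta$ does not depend on $R$.

**Step 3: locality of the methods.** Let $\mathcal S_r$ be the space of vectors that are constant on depth-$r$ color classes. The columns of the initial embeddings lie in $\mathcal S_0$, so sc is $0$-local. Each observed matrix maps $\mathcal S_r$ into $\mathcal S_{r+1}$.

We claim that after $r$ single-view updates of csc, all embeddings and the ranges of all updated matrices lie in $\mathcal S_r$. The range of the next matrix lies in the span of $\mathbf 1$ and the columns of the matrices $U^{(t')}$ and $K'U^{(t')}$. It thus lies in $\mathcal S_{r+1}$. The same then holds for its degree vector, for the range of its normalization, and for the eigenvectors of that normalization with nonzero eigenvalue. This proves the claim, and $R$ rounds make $RT$ updates. ∎

### 5.4 Proof of Theorem 3

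Take $x_0=m$ and $A=1/2$, so that $Z_0=S_m$. Constants may now depend on $R$. We choose $J$ in Step 4, independently of $\delta$ and $\varepsilon$. The notation $o(1)$ refers to $(\delta,\varepsilon)\to(0,0)$ with $J$ fixed.

Call a current view *biased* if its leading eigenspace is spanned by the indicators of the $k-1$ components and a vector $f$, supported on circles 1 and 2 and constant on groups, such that:

1. $|f|\le C$, and $f-v$ has mean square $o(1)$ over the alters;
2. $v_if_i\ge c$ on the spine;
3. $f\ge c$ on every tail state of circle 1, and on the circle-2 state of $Z_J$.

We show by induction that every view is biased at every stage.

**Step 1: rounding biased views.** The weights of observed edges stay between $e^{-RT}$ and $e^{RT}$, so all current degrees are comparable. After a rotation, the row of an alter $i$ of circle 1 or 2 is

$$\tfrac12(1+f_i)\,z_1+\tfrac12(1-f_i)\,z_2+o(1).$$

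The rows of circle $a\ge3$ equal $z_a$. Here $z_1,\dots,z_k$ are orthogonal, their lengths are between $1$ and $C$, and $\|z_1\|=\|z_2\|$.

By Lemma 3, the centers are $z_a+o(1)$. Hence all alters of circles 1 and 2 receive label 1 or 2. The label is 1 where $f\ge c$ and 2 where $f\le-c$. The same argument applies to a concatenation of biased views, at the alters covered by properties 2 and 3.

If $U$ is used, rescale it so that the $z_a$ are orthonormal. The displayed row is then multiplied by a positive factor that is bounded above and below. This factor is $1+o(1)$ on the spine, where the degrees agree up to a factor $1+o(1)$, both initially and by (9) below. The same conclusions hold.

So each labeling is constant on groups. It is correct except on some circle-2 states of the tail, and it is wrong on the circle-2 state of $Z_J$.

**Step 2: initialization.** We first note how an eigenvector continues along the tail. The transition matrix restricted to the tail differs by $O(\delta)$ from a nilpotent matrix that only moves from $Z_j$ to $Z_{j-1}$. For $z\ge\lambda/2$, its resolvent at $z$ is therefore within $o(1)$ of the resolvent of that nilpotent matrix. So an eigenvector with eigenvalue $z$ that is bounded on $Z_0$ is bounded on the tail, and satisfies

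$$f|_{Z_j}=z^{-1}Q_j\,f|_{Z_{j-1}}+o(1).$$

Here $Q_j$ is the $2\times2$ transition matrix from $Z_j$, conditioned on moving to $Z_{j-1}$. This remains true when the weights are changed by bounded factors.

Initially, (7) gives $-o(1)\le f-v\le1/2+o(1)$ on the spine, and $f=v+1/2+o(1)$ on $Z_0$. Hence $f=v+\lambda^{-j}/2+o(1)$ on $Z_j$. Also $\|f-v\|_D=O(\varepsilon)$.

Fix $j_0$ with $\lambda^{-j_0}\ge4$, and require $J\ge j_0$. Then all initial views are biased. Each initial labeling is correct on the circle-2 state of $Z_0$ and wrong on that of $Z_{j_0}$.

**Step 3: the spine after an update.** Consider a view that has just been updated. It has been reweighted by a list of $N$ earlier labelings, counted with repetition, where $1\le N\le RT$. The list contains the view's own initial labeling. By induction, all of these labelings are as described in Step 1, so Lemma 4 applies.

Put $\gamma=e^{-2}$, and let $\operatorname{sep}(i,j)$ count the labelings in the list that separate states $i$ and $j$. An edge present in all views has weight $e^N\gamma^{\operatorname{sep}(i,j)}$. Between any two groups, the remaining edges form a fraction at most $T\varepsilon$. So for all sparsity flags, the current quotient is proportional to

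$$K^*_{ij}=(1+O(\varepsilon))\,\gamma^{\operatorname{sep}(i,j)}K_{ij}.\tag{9}$$

Put $\chi=(1-\lambda)/(1+\lambda)$. Up to scaling and the factors $1+O(\varepsilon)$, the spine of $K^*$ is the original spine with $\lambda$ replaced by

$$\lambda^*=\frac{1-\chi\gamma^N}{1+\chi\gamma^N}\in(\lambda,1).$$

Apply Lemma 2 to this spine alone, with two circles. Its exponent $p(\lambda^*,\rho)$ exceeds $p$, while every spine state has mass at least $c\varepsilon^p$. Hence the error $E$ in Lemma 2 is $o(1)$ at every state. The first eigenvector is constant, so the second can be taken to be $f^\circ=v+o(1)$, uniformly on the spine. Its eigenvalue is $\lambda^*+o(1)$.

Now include the tail, and extend $f^\circ$ by zero. As in Section 5.1, its residual has norm $O(\sqrt{\delta\nu_m})$. The bounds (5) hold for $K^*$ up to a factor $1+O(\varepsilon)$, so the third eigenvalue of this component is at most $\rho+O(\varepsilon)$.

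By the residual bound, its second eigenvalue is $\lambda^*+o(1)$, with an eigenvector $f$ at $D$-distance $O(\sqrt{\delta\nu_m})$ from $f^\circ$. Thus $f=v+o(1)$ uniformly on the spine. With the continuation in Step 2, this gives properties 1 and 2.

**Step 4: the tail after an update.** Let $I_j$ be the set of positions in the list whose labeling is correct on the circle-2 state of $Z_j$. Write

$$Q_j=\begin{pmatrix}1-q_j&q_j\\ q'_j&1-q'_j\end{pmatrix}.$$

Circle 1 has always been labeled correctly. Dropping the factors $1+O(\varepsilon)$ in (9), which changes $f$ by $o(1)$, we have

$$\frac{q_j}{1-q_j}=\chi\gamma^{|I_{j-1}|},\qquad\frac{q'_j}{1-q'_j}=\chi\gamma^{|I_j|-|I_j\triangle I_{j-1}|}.$$

The product of these two odds is $\chi^2\gamma^{2|I_j\cap I_{j-1}|}<1$, so $q_j+q'_j<1$. The second divided by the first is $\gamma^{-2|I_{j-1}\setminus I_j|}\ge1$, so $q'_j\ge q_j$. An initial labeling belongs to $I_0\setminus I_{j_0}$, so $q'_j>q_j$ for some $j\le j_0$.

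Up to $o(1)$, the values of $f$ on $Z_j$ are $b_j(r_j+1)$ in circle 1 and $b_j(r_j-1)$ in circle 2, where $b_0=1$, $r_0=0$ and

$$b_j=\frac{1-q_j-q'_j}{\lambda^*}\,b_{j-1},\qquad r_j=\frac{r_{j-1}+q'_j-q_j}{1-q_j-q'_j}.$$

Hence $b_j>0$ and $r_j\ge0$. The pairs $(q_j,q'_j)$ range over a finite set that depends only on $\lambda$ and $RT$. So there is $c_1>0$, independent of $J$, with $r_{j_0}\ge c_1$ and $r_j\ge(1+c_1)r_{j-1}$ for all $j$.

Choose $J\ge j_0$ with $c_1(1+c_1)^{J-j_0}\ge2$. Then $r_J\ge2$, and $b_1,\dots,b_J$ are bounded below by a positive constant. Property 3 follows, which completes the induction.

**Step 5: the deviation.** There are at most $RT$ updates and boundedly many label histories on the tail, so all the $o(1)$ terms are uniform. Fix $\delta$ and $\varepsilon_R$ small enough. By Step 1, the output separates a fraction $\mu'\in[\mu,1/2]$ of circle 2 from the rest of that circle. These separated pairs alone contribute $\mu'(1-\mu')\ge\mu/2$ to (1). Now (8) proves the theorem. ∎

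## 6 Related Work

### 6.1 Clustering on Perturbed Graphs

The observation model and scsc come from Lan et al. [11], and the metric comes from Bach and Jordan [2]. Proposition 1 of [11] assumes piecewise constant eigenvectors for both the complete and the observed graph. Under (A1) and (A2), Theorem 1 covers that case. It also covers observed graphs that lose this property, with no added approximation term.

Huang et al. [6] and Hunter and Strohmer [7] analyze perturbed spectral clustering through the Euclidean error of the eigenvectors. Acharya et al. [1] recently combined such bounds with coordinate margins, for random diagonal perturbations. In our setting the Euclidean error yields $O(\varepsilon^2)$. Lemma 2 improves on this by controlling how the error is distributed.

Deterministic row-wise bounds were proved by Damle and Sun [4] and, for perturbations of a disconnected graph, by Boedihardjo, Deng and Strohmer [3]. They control the worst row, using a stronger notion of spectral separation or a factor that grows with $n$. Our rate is uniform in $n$, and its exponent depends only on two ordinary eigenvalue bounds.

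In the stochastic block model, spectral initialization followed by one local refinement can attain the optimal error rate [5]. Theorem 2 shows that under adversarial hiding, a bounded number of local steps does not change the worst-case order.

### 6.2 Analytic and Combinatorial Tools

Testing a subsolution against a truncated power of itself goes back to Moser [13]. Comparing the result with a quadratic form is the idea behind the Stroock–Varopoulos inequality [14]. Lemma 1 is a discrete-time, weak-type version of these ideas at the critical exponent.

The exponent itself is familiar from regular trees. For $\rho=2\sqrt q/(q+1)$, it is determined by $\lambda=(q^{1/p}+q^{1-1/p})/(q+1)$. This is the $\ell^p$ norm of the walk on the $(q+1)$-regular tree [8, Theorem 1.2], and our spine is modeled on the levels of a tree.

The colors of Section 3.1 are those of Weisfeiler–Leman color refinement. The graphs of Section 5.2 are a standard kind of algebraic pseudo-random graph; see [9].

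## 7 Discussions

Our results concern adversarial hiding as $\varepsilon\to0$, with the other parameters fixed. The examples are large, and we have not optimized the constants. They do not contradict the empirical gains reported in [11].

The lower bounds concern algorithms. They are not statements about the optimal normalized cut of the observed graph. For csc and scsc we prove lower bounds only, and the instances depend on the number of rounds. We do not determine the behavior of either method when it is run without a bound on that number.

## 8 Conclusion

On admissible graphs where each alter loses at most a fraction $\varepsilon$ of its ties, the worst-case deviation of spectral clustering has exact order $\varepsilon^{p(\lambda,\rho)}$. A fixed number of rounds of standard or selective co-training cannot improve this order, even when any two views together contain every edge.

## References

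[1] K. Acharya, D. Bastola, and P. Acharya. Random perturbations of data graphs: a spectral approach to robust data embedding. arXiv:2612.13440, 2026.

[2] F. R. Bach and M. I. Jordan. Learning spectral clustering. In *NIPS*, 2003.

[3] M. Boedihardjo, S. Deng, and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627, 2020.

[4] A. Damle and Y. Sun. Uniform bounds for invariant subspace perturbations. arXiv:1905.07865, 2019.

[5] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 18, 2017.

[6] L. Huang, D. Yan, M. I. Jordan, and N. Taft. Spectral clustering with perturbed data. In *NIPS*, 2008.

[7] B. Hunter and T. Strohmer. Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements. arXiv:1011.0997, 2010.

[8] A. Kamber. $L^p$-expander graphs. arXiv:1609.04433, 2016.

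[9] M. Krivelevich and B. Sudakov. Pseudo-random graphs. In *More Sets, Graphs and Numbers*. Springer, 2006.

[10] A. Kumar and H. Daumé III. A co-training approach for multi-view spectral clustering. In *ICML*, 2011.

[11] C. Lan, Y. Yang, X. Li, B. Luo, and J. Huan. Learning social circles in ego networks based on multi-view social graphs. arXiv:1607.04747, 2016.

[12] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

[13] J. Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 13, 1960.

[14] N. Th. Varopoulos. Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis*, 63, 1985.
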